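# How Many Neighbors Does Imputation Need for Sparsity Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lasso on a dataset that is censored by a deterministic filter and then imputed, with each missing entry computed from at most $k$ observed entries of its row. We determine how large $k$ must be. Let $\theta$ be the largest missing fraction of a column, and let $\kappa$ be the ratio of the $\ell_1$ norm of the regression vector to its smallest nonzero magnitude. Under mutual incoherence and light censoring, $\exp(O(\theta\kappa))$ neighbors suffice for exact recovery, in every dimension and with no sparsity assumption on the covariance or its inverse. Conversely, $\exp(\Omega(\theta\kappa))$ neighbors are necessary for every rule that does not see the labels. This holds even if the rule is nonlinear, adaptive and knows the covariance, and the regression vector has two nonzero entries. When half of a column may be missing, the optimal worst-case relative estimation error at fixed sparsity is of order $1/\log k$. Our algorithm repeats a top-neighbor step and stops at a random threshold shared by the whole row. Regressing on the $k$ best neighbors, in contrast, fails at a bounded value of $\theta\kappa$ for every $k$.

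## 1 Introduction

A censored dataset is often completed once and then passed to analysts, who fit their own labels with standard software. In high dimensions, each missing entry is usually predicted from a short list of correlated features [13]. Ke and Honorio [8] study the shortest such list. They fill each entry removed by a deterministic filter from its top neighboring feature, run the Lasso, and suggest using more neighbors as an extension. We ask how much additional neighbors can achieve.

The closest earlier work falls into three groups.

**Imputation Followed by the Lasso.** Chandrasekher, El Alaoui and Montanari [3] show that the Lasso keeps its optimal estimation rate after imputation by the exact conditional mean. In general that mean uses the entire observed row. They estimate it for autoregressive designs and for Gaussian designs with a known sparse precision graph, where small Markov blankets are available. We know of no earlier guarantee with a dimension-free number of neighbors for unstructured covariances, and of no lower bound on this number.

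**Estimators That Avoid Imputation.** Another approach puts corrected second moments into a modified Lasso or Dantzig selector [4, 9, 16]. Risebrow and Berrett [11] obtain minimax rates in this way for blockwise and unstructured patterns. Their imputation estimator is for the low-dimensional case. Moment corrections do not produce a completed dataset and are not subject to our lower bound. We do not improve on their sample complexity.

**Greedy Approximation.** Our inner loop is matching pursuit [10]. Its energy bound also underlies weak regularity [6] and multiaccuracy [7], and it makes each residual nearly uncorrelated with the *observed* features. The Lasso needs residuals to be nearly uncorrelated with the other *imputed* features as well. We achieve this by spreading the energy over many scales, a device familiar from strong regularity arguments [1].

We address two questions:

- Can a number of neighbors independent of the dimension suffice for every covariance?
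- If so, what is the smallest such number?

**Summary of Our Contribution.**

- We give a $k$-neighbor rule whose bias is at most $3/\log k$ for every covariance and filter (Theorem 1). It yields exact recovery under light censoring (Theorem 2) and an error bound under heavy censoring (Theorem 3).
- We prove that no $k$-neighbor rule has a better order of dependence on $k$, in either regime (Theorem 4).
- We show that regression on the top $k$ neighbors does not improve with $k$ in the worst case (Proposition 1).

## 2 Preliminaries

### 2.1 Censored Sparsity Recovery with $k$ Neighbors

The rows $X_r$ of $X\in\mathbb R^{n\times p}$ are i.i.d. with mean zero and covariance $\Sigma$, scaled so that $\Sigma_{i,i}\le1$. We assume $\|a^\top X_r\|_{\psi_2}\le\sigma_X(a^\top\Sigma a)^{1/2}$ for all $a$, where $\sigma_X\ge1$. The labels are $y=Xw^*+\epsilon$. The noise entries are independent, centered and independent of $X$, with $\|\epsilon_r\|_{\psi_2}\le\sigma_\epsilon$.

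Let $S$ be the support of $w^*$, and put
$$s=|S|,\qquad w_{\min}=\min_{i\in S}|w_i^*|,\qquad \kappa=\|w^*\|_1/w_{\min}.$$
We call $\kappa$ the *dynamic range*. It is at least $s$, with equality when the nonzero coefficients have equal magnitudes.

The filter $M\in\{0,1\}^{n\times p}$ is deterministic, and $X_{r,i}$ is observed when $M_{r,i}=1$. Each column has at most $\theta n$ missing entries.

**Definition 1.** A *$k$-neighbor rule* has side information $\omega$ that is independent of $(X,\epsilon)$. This may include $\Sigma$, $M$, auxiliary samples and random bits. To fill entry $(r,i)$, the rule reads at most $k$ observed entries of row $r$, choosing each from $\omega$ and the values already read. It outputs a measurable function of $\omega$ and these values. All functions may depend on $n$, $r$ and $i$. Observed entries are kept.

Given the imputed matrix $\hat X$, the analyst computes
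$$\hat w\in\arg\min_w\ \frac1{2n}\|\hat Xw-y\|_2^2+\lambda\|w\|_1,\qquad\lambda>0. \tag{1}$$
*Exact recovery* means $\operatorname{sgn}(\hat w)=\operatorname{sgn}(w^*)$.

### 2.2 Notations

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector and $\circ$ for the entrywise product. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

## 3 Algorithm

Exact recovery uses the usual conditions on the support [8, 15].

**Assumption 1 (Invertibility and Mutual Incoherence).** For some $\nu>0$ and $\gamma\in(0,1]$, we have $\|\Sigma_{S,S}^{-1}\|_\infty\le\nu$ and $\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le1-\gamma$.

One can always take $\nu=\sqrt s/\lambda_{\min}(\Sigma_{S,S})$. The algorithm needs only an entrywise estimate of $\Sigma$.

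**Assumption 2 (Pilot Covariance).** We have $k\ge3$ and a matrix $H\succeq0$, independent of $(X,\epsilon)$, with $H_{i,i}\le1$ and $\|H-\Sigma\|_{\max}\le\delta:=1/(2k\log k)$.

**Remark 1.** Censored, unlabeled held-out rows provide such a pilot if every pair of features is observed together $C\sigma_X^4k^2\log^2k\,\log p$ times. By Bernstein's inequality, the pairwise sample covariance is then within $\delta/2$ of $\Sigma$ with probability at least $1-1/p$. Following [4], project it in $\|\cdot\|_{\max}$ onto the convex set $\{H\succeq0,\ H_{i,i}\le1\}$. This set contains $\Sigma$, so the error at most doubles. From now on we condition on $H$.

> **Algorithm 1: Randomly Stopped Neighbor Imputation**
>
> **Input:** the observed entries, the pilot $H$, the budget $k$.
>
> For each row $r$, with observed set $O$:
>
> 1. Draw $\mu_r$ independently, with $\log\mu_r$ uniform on $[-\frac12\log k,\,0]$.
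> 2. For each $i\notin O$, start from $a=0$. While $\max_{j\in O}|[H(e_i-a)]_j|>\mu_r$, take the smallest maximizing index $j$ and set $a\leftarrow a+[H(e_i-a)]_j\,e_j$.
> 3. When the loop for $i$ stops, set $\hat X_{r,i}=a^\top X_r$.
>
> **Output:** $\hat X$.

If $H$ has unit diagonal, the first update is the top-neighbor step of [8]. Later updates apply the same step to the residual. The running time is $O(np^2k)$.

## 4 Guarantees of $k$-Neighbor Sparsity Recovery

Theorems 1–3 concern Algorithm 1 under Assumption 2. Theorem 4 concerns all rules. The proofs are in the Appendix.

### 4.1 Bias of Imputation

Since $y=\hat Xw^*+(X-\hat X)w^*+\epsilon$, imputation errors bias the Lasso through their correlation with the columns of $\hat X$.

**Theorem 1.** *Algorithm 1 is a $k$-neighbor rule. For every row $r$ and all features $i,j$,*
$$\big|\mathbb E[\hat X_{r,j}(X_{r,i}-\hat X_{r,i})]\big|\le\frac{3}{\log k}.$$

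The imputed value need not be close to the conditional mean. That mean may have no good approximation by $k$ features.

Define
$$\eta=C\sigma_X^2\sqrt{\frac{\log p}{n}},\qquad \lambda_0=\Big(\frac{3\theta}{\log k}+\eta\Big)\|w^*\|_1+\eta\sigma_\epsilon,$$
and assume $\eta\le1$. Lemma 2 provides an event $\mathcal E$ of probability at least $1-1/p$ on which, for all $w^*$ simultaneously,
$$\big\|\tfrac1n\hat X^\top(y-\hat Xw^*)\big\|_\infty\le\lambda_0. \tag{2}$$

### 4.2 Exact Recovery

**Theorem 2.** *On $\mathcal E$, the following holds for every $w^*$ satisfying Assumption 1. If*
$$\theta\le\frac{\gamma}{192s\nu},\qquad \log k\ge\frac{48\nu}{\gamma}\,\theta\kappa,\qquad \eta\,(\|w^*\|_1+\sigma_\epsilon)\le\frac{\gamma w_{\min}}{16\nu},$$
*then (1) with $\lambda=w_{\min}/(2\nu)$ has a unique solution, and this solution achieves exact recovery.*

The last condition reads $n\ge C\sigma_X^4(\nu/\gamma)^2(\kappa+\sigma_\epsilon/w_{\min})^2\log p$.

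**Remark 2.** The condition on $\theta$ preserves incoherence, which even conditional-mean imputation can destroy. Take two standard Gaussian features with correlation $1/2$, censor the second, and let $S=\{2\}$. The incoherence ratio after imputation is $\frac12/(1-\frac34\theta)$, which exceeds one when $\theta>2/3$.

### 4.3 Heavy Censoring

For estimation, any $\theta<1$ is allowed and incoherence is not needed.

**Theorem 3.** *Let $\lambda_{\min}(\Sigma)\ge\beta>0$ and $\rho=1-\theta>0$. Suppose that $3/\log k+\eta/\rho\le\beta/(32s)$. On $\mathcal E$, for every $s$-sparse $w^*$ and every $\lambda\ge2\lambda_0$, each solution of (1) satisfies*
$$\|\hat w-w^*\|_1\le\frac{Cs^2}{\rho^2\beta^2}\,\lambda.$$

For fixed $s,\rho,\beta$, the error as $\eta\to0$ is therefore $O(\|w^*\|_1/\log k)$. For small enough $\eta$, thresholding $\hat w$ at $w_{\min}/2$ recovers the support once $\log k\ge Cs^2\kappa/(\rho\beta)^2$.

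### 4.4 Lower Bound

**Theorem 4.** *Let $k\ge1$, $s\ge2$, $\kappa\ge s$ and $\theta\in(0,\frac12]$ satisfy*
$$\log_2(sk)+13\le\theta\kappa/100. \tag{3}$$
*Then there exist:*

- *a Gaussian design in a fixed dimension, with $\Sigma_{i,i}\le1$ and $\lambda_{\min}(\Sigma)\ge\theta^2/512$;*
- *for each $n$, a filter in which $\lfloor\theta n\rfloor$ rows share one pattern and the others are complete;*
- *a finite set $\mathcal W$ of vectors with $s$ nonzero entries and dynamic range $\kappa$, each satisfying Assumption 1 with $\gamma=1/4$ and $\nu=4$.*

*For noiseless labels and every $k$-neighbor rule, the following hold with probability tending to one as $n\to\infty$.*

*(a) For some $w^*\in\mathcal W$, no solution of (1), at any $\lambda$, achieves exact recovery.*

*(b) If $s=2$ and $\theta=\frac12$, then for some $w^*\in\mathcal W$, every solution at every $\lambda$ has $\|\hat w-w^*\|_1\ge\|w^*\|_1/\kappa$.*

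The failing vector may depend on $\hat X$. Since $\mathcal W$ is finite, there is also a fixed $w^*$ whose failure probability does not tend to zero.

Let $k^*$ be the least $k$ with the following property. For every dimension, design and sequence of filters, some $k$-neighbor rule gives exact recovery with probability tending to one for each $w^*$ with parameters $s$, $\kappa$, $\gamma=1/4$, $\nu=4$. Theorem 2 with $H=\Sigma$ and Theorem 4(a) give the following bounds.

**Corollary 1.** *For $s\ge2$, $\kappa\ge s$ and $0<\theta\le1/(3072s)$,*
$$\frac{2^{\theta\kappa/100}}{2^{13}s}\ \le\ k^*\ \le\ 3+e^{768\,\theta\kappa}.$$
*In particular, $\log k^*=\Theta(\theta\kappa)$ whenever $\theta\kappa\ge C\log s$.*

**Remark 3.** Taking $\kappa=200(\log_2k+14)$ in (b) shows that the rate $1/\log k$ in Theorem 3 is optimal. Taking $\kappa=s$ and $\theta=1/2$ in (a) shows that $\exp(\Omega(s))$ neighbors are needed even when all nonzero coefficients are equal. We have not optimized the constants.

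## 5 Discussions

The obvious way to use $k$ neighbors is to regress feature $i$ on the $k$ other features with the highest scores $\Sigma_{i,j}^2/\Sigma_{j,j}$. This fails at a dynamic range that does not grow with $k$.

**Proposition 1.** *Let $k\ge1$, $\theta\in(0,1)$ and $0<b<12\theta/25$. There is a noiseless Gaussian instance with $w_S^*=(1,b)$, $\Sigma_{S,S}=I$ and $\gamma=1/5$ in which the top $k$ neighbors of every missing entry are observed. After regression imputation on these neighbors, with probability tending to one, no solution of (1) at any $\lambda$ has support $S$.*

For $k=1$ this is the algorithm of [8]. The analysis there addresses dual feasibility at a penalty that does not vanish with $n$. The proposition shows that exact recovery by that algorithm does not follow from positive definiteness on the support and mutual incoherence.

The failure occurs because one imputed feature uses neighbors that another has discarded. The first feature then explains the imputation error of the second. Any fixed cutoff has a boundary at which this can happen. Algorithm 1 spreads the boundary over about $\log k$ scales, and Theorem 4 shows that no rule can gain more than this factor.

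## 6 Concluding Remarks

Imputation for the Lasso can use a number of neighbors that is independent of the dimension, whatever the dependence among the features. In the worst case, each doubling of the recoverable dynamic range requires raising that number to a constant power.

Several questions remain open. Our lower bound does not cover rules that read the labels. Its covariance has a largest eigenvalue that grows with $k$, so a bounded spectrum may allow a faster rate. We also do not claim that the dependence on $s$ in Theorem 3, the range of $\theta$ in Theorem 2, or the pilot sample size is optimal.

## A Preliminary Results

**Bernstein's inequality** [14, Section 2.8]. Let $(U_r,V_r)$ be independent pairs with $\|U_r\|_{\psi_2}\|V_r\|_{\psi_2}\le L$. For $0<t\le1$ and an absolute constant $c>0$,
$$\mathbb P\Big\{\Big|\frac1n\sum_{r=1}^n(U_rV_r-\mathbb EU_rV_r)\Big|>tL\Big\}\le2e^{-cnt^2}.$$

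**Optimality conditions** for the Lasso [12], as in [15, Lemma 1]. A vector $\hat w$ solves (1) if and only if $\frac1n\hat X^\top(y-\hat X\hat w)=\lambda z$, where $\|z\|_\infty\le1$ and $z_j=\operatorname{sgn}(\hat w_j)$ whenever $\hat w_j\ne0$. The solution is unique if also $\|z_{S^c}\|_\infty<1$ and $\hat X_S$ has full column rank.

## B Technical Lemmas

Fix an observed set $O$. For $i\notin O$, let $a_i(\mu)$ be the vector computed by Algorithm 1 at threshold $\mu\in[k^{-1/2},1]$. For $i\in O$, put $a_i(\mu)=e_i$.

**Lemma 1.** *Each $a_i(\mu)$ has at most $k$ nonzero entries, all in $O$. It satisfies $\|a_i\|_1\le\sqrt k$, $a_i^\top\Sigma a_i\le5$, and*
$$\int_{k^{-1/2}}^1\|a_i(\mu)\|_1\,d\mu\le1.$$

*Proof.* The case $i\in O$ is immediate. For $i\notin O$, run the updates without stopping, and let $c_1,c_2,\dots$ be the coefficients added. This sequence does not depend on $\mu$.

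We use the standard energy estimate [5, 10]. The quantity $(e_i-a)^\top H(e_i-a)$ is nonnegative and initially at most one. An update by $c\,e_j$ lowers it by $2c^2-c^2H_{j,j}\ge c^2$. Hence $\sum_tc_t^2\le1$.

At threshold $\mu$, every executed update has $|c_t|>\mu\ge k^{-1/2}$. So there are at most $k$ updates, and $\|a_i\|_1\le\sqrt k$ by Cauchy–Schwarz. Also,
$$\int_{k^{-1/2}}^1\|a_i(\mu)\|_1\,d\mu\le\sum_t|c_t|\int_0^\infty\mathbb 1\{\mu<|c_t|\}\,d\mu=\sum_tc_t^2\le1.$$
Finally, $e_i$ and $e_i-a_i$ both have $H$-seminorm at most one. Thus $a_i^\top Ha_i\le4$, and $a_i^\top\Sigma a_i\le4+k\delta\le5$. ∎

**Lemma 2.** *With probability at least $1-1/p$, the following event $\mathcal E$ holds. All entries of $\frac1n\hat X^\top\hat X$, $\frac1n\hat X^\top(X-\hat X)$ and $\frac1n(M\circ X)^\top\hat X$ are within $\eta$ of their means, and $\|\frac1n\hat X^\top\epsilon\|_\infty\le\eta\sigma_\epsilon$. On $\mathcal E$, inequality (2) holds for all $w^*$.*

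*Proof.* The triples $(X_r,\epsilon_r,\mu_r)$ are independent. By Lemma 1, $\|\hat X_{r,j}\|_{\psi_2}\le\sqrt5\sigma_X$ conditionally on $\mu_r$, and hence unconditionally. Bernstein's inequality and a union bound over at most $4p^2$ entries give the probability.

Column $i$ of $X-\hat X$ is supported on at most $\theta n$ rows. By Theorem 1, whose proof uses only Lemma 1, the entries of $\frac1n\mathbb E\hat X^\top(X-\hat X)$ are at most $3\theta/\log k$ in absolute value. This gives (2). ∎

## C Proof of Theorem 1

Lemma 1 shows that at most $k$ entries are read. Fix a row and write $a_i=a_i(\mu_r)$. The stopping condition gives $|[H(e_i-a_i)]_l|\le\mu_r$ for all $l\in O$. Since $a_j$ is supported on $O$,
$$|a_j^\top\Sigma(e_i-a_i)|\le\mu_r\|a_j(\mu_r)\|_1+\delta\sqrt k(1+\sqrt k)\le\mu_r\|a_j(\mu_r)\|_1+\frac1{\log k}.$$
The left side is the absolute value of $\mathbb E[\hat X_{r,j}(X_{r,i}-\hat X_{r,i})\mid\mu_r]$. The density of $\mu_r$ is $2/(\mu\log k)$, so Lemma 1 gives
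$$\mathbb E\big[\mu_r\|a_j(\mu_r)\|_1\big]=\frac2{\log k}\int_{k^{-1/2}}^1\|a_j(\mu)\|_1\,d\mu\le\frac2{\log k}.\qquad∎$$

## D Proof of Theorem 2

We use the primal-dual witness method [15]. Put $E=\frac1n\hat X^\top\hat X-\Sigma$ and $\phi=\frac1n\hat X^\top(y-\hat Xw^*)$. The hypotheses and (2) give $\|\phi\|_\infty\le\gamma\lambda/4$. Since $\|w^*\|_1\ge sw_{\min}$, they also give $\eta\le\gamma/(16s\nu)$.

At most $2\theta n$ rows miss feature $i$ or feature $j$. In each of them, $|\mathbb E\hat X_{r,i}\hat X_{r,j}-\Sigma_{i,j}|\le6$ by Lemma 1. Therefore
$$\|E\|_{\max}\le12\theta+\eta\le\frac{\gamma}{8s\nu}.$$
In particular $\|\Sigma_{S,S}^{-1}E_{S,S}\|_\infty\le1/8$, so $\hat X_S$ has full column rank.

Let $\tilde w$ solve (1) among vectors supported on $S$. Put $\Delta=\tilde w-w^*$ and
$$\lambda z=\tfrac1n\hat X^\top(y-\hat X\tilde w)=\phi-\Sigma\Delta-E\Delta.$$
Restricted optimality says that $z_S$ is a subgradient of the $\ell_1$ norm at $\tilde w_S$. From $\Delta_S=\Sigma_{S,S}^{-1}(\phi-\lambda z-E\Delta)_S$ we get $\|\Delta\|_\infty\le\frac54\nu\lambda+\frac18\|\Delta\|_\infty$. Thus
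$$\|\Delta\|_\infty\le\tfrac{10}7\nu\lambda<w_{\min},\qquad\|E\Delta\|_\infty\le\tfrac5{28}\gamma\lambda.$$
The first bound shows that $\tilde w$ has the correct signs. Mutual incoherence gives
$$\lambda\|z_{S^c}\|_\infty\le(1-\gamma)\lambda+2\|\phi\|_\infty+2\|E\Delta\|_\infty\le(1-\gamma/7)\lambda.$$
So $\tilde w$ is the unique solution of (1). ∎

## E Proof of Theorem 3

Let $\Delta=\hat w-w^*$. Comparing the objective at $\hat w$ and $w^*$ and using (2), as in [2], gives
$$\tfrac1n\|\hat X\Delta\|_2^2\le3\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1. \tag{4}$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$.

Let $\tilde X$ be $M\circ X$ with each column divided by its observed fraction, which is at least $\rho$. The mean of $(\frac1n\tilde X^\top\hat X)_{j,i}$ is the average of $\mathbb EX_{r,j}\hat X_{r,i}$ over the rows that observe $j$. By Theorem 1, it is within $3/\log k$ of $\Sigma_{j,i}$. On $\mathcal E$, therefore,
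$$\tfrac1n(\tilde X\Delta)^\top\hat X\Delta\ge\beta\|\Delta\|_2^2-\Big(\frac3{\log k}+\frac\eta\rho\Big)\|\Delta\|_1^2\ge\frac{\beta}{32s}\|\Delta\|_1^2.$$
The squared column norms of $M\circ X$ form the diagonal of $(M\circ X)^\top\hat X$, so they are at most $2n$. Thus $\|\tilde X\Delta\|_2\le\sqrt{2n}\,\|\Delta\|_1/\rho$. Cauchy–Schwarz now gives
$$\tfrac1n\|\hat X\Delta\|_2^2\ge\frac{\rho^2\beta^2}{2048s^2}\|\Delta\|_1^2.$$
Combining this with (4) proves the theorem. ∎

## F Proof of Theorem 4

We arrange the censored features in about $\log_2(sk)$ levels, each a sparse rotation of the previous one. The Lasso fit must explain nearly all of a first-level feature. It cannot explain the censored part of a last-level feature. The optimality conditions force the explained fraction to change by only $O(1/\kappa)$ per level, which leads to a contradiction.

### F.1 Construction

Put
$$q=s-1,\quad T=\lceil\log_2(sk)\rceil+12,\quad K=2^T,\quad b=\frac1{\kappa-1},\quad\sigma=\frac\theta{16}.$$
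By (3), $T\le\theta\kappa/100$ and $\kappa\ge1400/\theta$. Consequently
$$b\le\theta/1000,\qquad32bT\le\theta/3,\qquad qk/K\le2^{-12}. \tag{5}$$

Let $Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $U_t=Q^{\otimes t}\otimes I_{2^{T-t}}$ for $1\le t\le T$. Index the columns $u_g$ of $U_t$ by *nodes* $g$ of *level* $t$. Each level is an orthonormal basis of $\mathbb R^K$. Distinct nodes satisfy $|u_g^\top u_h|\le1/\sqrt2$, and $\|u_g\|_\infty\le1/\sqrt2$. Each row of $U_t^\top U_{t+1}$ has exactly two nonzero entries, equal to $\pm1/\sqrt2$.

Let $Z\sim N(0,I_K)$ and $z_g=u_g^\top Z$. With further independent standard Gaussians $\xi$, define three kinds of features.

- *Base features:* $x_l=Z_l+\sigma\xi_l$ for $l\in[K]$.
- *Node features:* $x_{g,a}=z_g+\xi_{g,a}$ for each node $g$ and $a\in[q]$.
- *Spare features:* $x_m=\xi_m$. There are $\lceil p_0\kappa^2\rceil$ of these, where $p_0=K(1+qT)$ counts the other features.

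The filter hides all node features in the first $\lfloor\theta n\rfloor$ rows. The vector $w^{g,m}$ equals $1/q$ on the $q$ features of node $g$, equals $b$ on spare feature $m$, and vanishes elsewhere. Its dynamic range is $(1+b)/b=\kappa$. Let $\mathcal W$ be the set of these vectors.

On the support, the covariance is $\operatorname{diag}(I_q+\mathbf1\mathbf1^\top,1)$, whose inverse has $\|\cdot\|_\infty\le2$. Any other feature has covariance $(c\mathbf1^\top,0)$ with the support, where $|c|\le1/\sqrt2$. Its incoherence sum is therefore $|c|q/(q+1)<3/4$. The full covariance is at least $\sigma^2I$ and has diagonal at most two.

Dividing all features by $\sqrt2$ gives the parameters in the theorem. This only rescales $\lambda$, so we work with the unscaled features.

### F.2 Probabilistic Facts

From now on, each variable denotes its column in $\mathbb R^n$. Write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. Split $f=f^-+f^+$, where $f^-$ is supported on the censored rows and $f^+$ on the complete rows. The terms $o(1)$ tend to zero in probability, uniformly over the vectors under discussion. All estimates hold on one event of probability tending to one.

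**(F1)** Inner products among the columns $Z_l$ and $\xi$ converge to $\theta$ times their covariances on the censored rows, and to $1-\theta$ times their covariances on the complete rows.

This is the law of large numbers.

**(F2)** For $f$ in the column span of $\hat X$, we have $|\langle f^-,\xi_{g,a}\rangle|\le o(1)\|f\|$.

The censored rows of $\hat X$ depend only on $\omega$ and on base and spare entries. They are thus independent of $\xi_{g,a}$. The projection of $\xi_{g,a}$ onto the span of the columns $\hat X_j^-$ has expected squared norm at most $p/n$.

**(F3)** If $g$ has level $T$ and $v\in\operatorname{span}\{\hat X_{g,a}^-:a\in[q]\}$, then $|\langle v,z_g\rangle|\le(\sqrt\theta/64+o(1))\|v\|$.

Here $\hat X_{g,a}$ is the imputed column of feature $(g,a)$. In each censored row, these $q$ imputations read at most $qk$ base entries. Add reads until there are exactly $qk$ distinct ones, and reveal $Z_l$ whenever $x_l$ is read. Given $\omega$ and the past, the unread coordinates of $Z$ remain independent standard Gaussians.

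Every entry of $u_g$ is $\pm K^{-1/2}$. So in that row, $z_g$ is the sum of a read part with law $N(0,qk/K)$ and an unread Gaussian part independent of $\omega$ and of everything read. The rows are independent given $\omega$. By (5), the read part has norm at most $\sqrt\theta/64+o(1)$ over the censored rows. The unread part is handled as in (F2).

**(F4)** Some spare feature $m$ satisfies $|\langle x_m,f\rangle|\le(b+o(1))\|f\|$ for every $f$ in the span of the non-spare columns of $\hat X$.

Let $P$ project onto that span. The Gram matrix of the spare columns tends to the identity, so $\sum_m\|Px_m\|^2\le p_0(1+o(1))$. Choose the smallest term, and note that $1/\kappa\le b$.

Fix this $m$. Put $\bar\xi_g=\frac1q\sum_a\xi_{g,a}$ and
$$y_g=Xw^{g,m}=z_g+\bar\xi_g+bx_m.$$

### F.3 Consequences of Success

Suppose that conclusion (a), or conclusion (b), fails. Then every node $g$ has a penalty $\lambda_g$ and a solution $\hat w_g$ for the labels $y_g$ that succeeds in the corresponding sense.

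Put $f_g=\hat X\hat w_g$. Optimality gives $\langle f_g,y_g-f_g\rangle=\lambda_g\|\hat w_g\|_1\ge0$, so $\|f_g\|\le\|y_g\|\le3/2$. We claim that
$$\lambda_g\le4b+o(1),\qquad\|\hat w_g\|_1\le2,\qquad|\langle f_g,\bar\xi_h\rangle|\le b+o(1)\quad(h\ne g), \tag{6}$$
and that
$$\langle f_g,z_g\rangle\le1-\tfrac34\theta+o(1)\quad\text{for }g\text{ of level }T. \tag{7}$$

**Case (a): exact recovery.** Write $f_g=f'+d_0x_m$, where $f'=\sum_{a=1}^qd_a\hat X_{g,a}$ and all coefficients are positive. Put $d=\sum_{a=1}^qd_a$.

By (F4), $\|f_g\|^2\ge(1-b-o(1))(\|f'\|^2+d_0^2)$. Hence $\|f'\|\le2$ and $d_0\le2$. Applying (F1) on the complete rows shows that all $d_a$ are bounded. The third part of (6) now follows from (F1) and (F2).

The optimality condition at $m$ reads
$$\lambda_g=b-d_0-\langle x_m,f'\rangle+o(1).$$
Thus $\lambda_g+d_0\le3b+o(1)$, which proves the first part of (6).

The optimality conditions on the features of $g$ give $\langle f',y_g-f_g\rangle\ge0$. Since $|b-d_0|\le2b+o(1)$, it follows that
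$$\|f'\|^2\le\langle f',z_g+\bar\xi_g\rangle+4b^2+o(1).$$
Put $A=1+1/q\in[1,2]$, $v=(f')^-$ and $\psi=\langle v,z_g\rangle$. By (F1), the left side is at least $(1-\theta)Ad^2+\|v\|^2-o(1)$. By (F1) and (F2), the inner product on the right is $(1-\theta)Ad+\psi+o(1)$. Using $d^2-d\ge d-1$, we obtain
$$(1-\theta)A(d-1)\le\psi-\|v\|^2+4b^2+o(1). \tag{8}$$

Cauchy–Schwarz gives $|\psi|\le(\sqrt\theta+o(1))\|v\|$, so the right side of (8) is at most $\theta/4+4b^2+o(1)$. Hence $d\le3/2$ and $\|\hat w_g\|_1=d+d_0\le2$. This completes (6).

At level $T$, combining (8) with (F3) gives
$$\begin{aligned}\langle f_g,z_g\rangle&=(1-\theta)d+\psi+o(1)\\&\le1-\theta+2|\psi|-\tfrac12\|v\|^2+4b^2+o(1)\\&\le1-\theta+\tfrac{\theta}{2048}+4b^2+o(1).\end{aligned}$$
This implies (7).

**Case (b): small error.** Here $q=1$ and $\theta=1/2$, and we drop the index $a$. Each $\Delta_g=\hat w_g-w^{g,m}$ has $\|\Delta_g\|_1<b$. In particular $\|\hat w_g\|_1\le2$.

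Let $D$ be the largest column norm of $\hat X$. Base and spare columns have norm at most two. If the maximum is attained at node $g$, then $3/2\ge\|f_g\|\ge D-2b-bD$. In either case $D\le2$.

The coefficient of $m$ is positive, so optimality and (F4) give
$$\lambda_g=\langle x_m,\,x_g-\hat X_g-\hat X\Delta_g\rangle\le4b+o(1).$$
For $h\ne g$, (F1) and (F2) give $\langle f_g,\bar\xi_h\rangle=\frac12(\Delta_g)_h+o(1)$. This proves (6). At level $T$, (F3) gives
$$\langle f_g,z_g\rangle\le\langle\hat X_g,z_g\rangle+2b+o(1)\le\tfrac12+\tfrac1{32}+2b+o(1),$$
which implies (7).

### F.4 Comparing the Levels

Define the average explained fraction at level $t$ by
$$\alpha_t=\frac1K\sum_{g\text{ of level }t}\langle f_g,z_g\rangle.$$

For $g$ of level one, put $x^g=\sum_l(u_g)_lx_l$. Base columns are uncensored and $\|u_g\|_1=\sqrt2$, so optimality gives
$$\langle f_g,x^g\rangle\ge\langle y_g,x^g\rangle-\sqrt2\lambda_g\ge1-6b-o(1).$$
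Since $\|x^g-z_g\|=\sigma+o(1)$ and $\|f_g\|\le2$,
$$\alpha_1\ge1-\theta/8-6b-o(1). \tag{9}$$

For distinct nodes $g,h$, optimality and (6) give
$$|\langle f_h,y_g-f_g\rangle|\le\lambda_g\|\hat w_h\|_1\le8b+o(1),\qquad|\langle f_h,y_g-z_g\rangle|\le3b+o(1).$$
Both $\langle f_h,z_g\rangle$ and $\langle f_g,z_h\rangle$ are therefore within $11b+o(1)$ of $\langle f_g,f_h\rangle$. Hence
$$|\langle f_g,z_h\rangle-\langle f_h,z_g\rangle|\le22b+o(1). \tag{10}$$

Now let $g$ range over level $t$ and $h$ over level $t+1$, and put $c_{g,h}=u_g^\top u_h$. Both levels are orthonormal bases, so $z_g=\sum_hc_{g,h}z_h$ and $z_h=\sum_gc_{g,h}z_g$. This gives the exact identity
$$K(\alpha_t-\alpha_{t+1})=\sum_{g,h}c_{g,h}\big(\langle f_g,z_h\rangle-\langle f_h,z_g\rangle\big).$$
As $\sum_{g,h}|c_{g,h}|=\sqrt2K$, inequality (10) yields $|\alpha_t-\alpha_{t+1}|\le32b+o(1)$. With (9) and (5),
$$\alpha_T\ge1-\theta/8-32bT-o(1)\ge1-\theta/2-o(1).$$
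But (7) gives $\alpha_T\le1-3\theta/4+o(1)$. This contradiction proves both parts. ∎

## G Proof of Proposition 1

Let $Z_1,\dots,Z_{2k},x_3$ be independent standard Gaussian features that are always observed. Put $V_1=k^{-1/2}\sum_{l\le k}Z_l$ and $V_2=k^{-1/2}\sum_{l>k}Z_l$. Add the two features
$$x_1=\tfrac45V_1+\tfrac35V_2,\qquad x_2=-\tfrac35V_1+\tfrac45V_2,$$
and censor both in the first $\lfloor\theta n\rfloor$ rows. Let $y=x_1+bx_3$. Then $\Sigma_{S,S}=I$, and the incoherence sums are at most $4/5$.

The top $k$ neighbors of $x_1$ are $Z_1,\dots,Z_k$, and those of $x_2$ are $Z_{k+1},\dots,Z_{2k}$. The imputed values are therefore $\frac45V_1$ and $\frac45V_2$. There is a strict gap after the $k$th score, so using the sample covariance changes none of the limits below.

In the notation of Section F.2, the columns $\hat X_1,\hat X_2,x_3$ are asymptotically orthogonal, with norms bounded away from zero. Moreover, $\langle\hat X_2,y\rangle\to12\theta/25$.

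Suppose a solution has support $\{1,3\}$. Its coefficients are bounded, because $\|\hat X\hat w\|\le\|y\|$. Optimality at $x_3$ gives $b-\hat w_3=\lambda\operatorname{sgn}(\hat w_3)+o(1)$, which forces $\hat w_3>0$ and $\lambda\le b+o(1)$. Optimality at $x_2$ gives $\lambda\ge12\theta/25-o(1)$. This contradicts $b<12\theta/25$. ∎
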